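# The Price of Discarding Strictly Suboptimal Products in Dynamic Assortment Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assortment learning model of Sauré and Zeevi, some products can be recognized as suboptimal whatever their own utilities are, and logarithmic regret is attainable while discarding them. We determine how much discarding them can cost. Under the Logit model, it multiplies the best coefficient of $\log T$ by at most $n$, the number of potentially optimal products outside the optimal assortment, and this factor is sharp. Under the Probit model the factor is unbounded even when $n=1$. On a family of instances with capacity $C$ and utility gap $\varepsilon$, one strictly suboptimal product lowers the coefficient from order $n/\varepsilon$ to at most $3n/C$, and no such products can lower it below $n/C$. For log-concave noise, this improvement occurs exactly when both tails are lighter than exponential.

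*Key words:* assortment planning, demand learning, asymptotic optimality, random utility

## 1. Introduction

**Motivation and main objectives.** A retailer can display $C$ products at a time and must learn their mean utilities from purchases. Sauré and Zeevi (2013) observed that known profit margins divide the catalog in two. Given the utilities of the products in the best assortment, a *potentially optimal* product is one that might still deserve a slot. A *strictly suboptimal* product does not, whatever the remaining utilities are. Their Logit policy offers strictly suboptimal products a bounded number of times in expectation, and their Remark 2 recommends confining experiments to potentially optimal products. We call this practice *screening*.

Their results show that screening is compatible with regret of order $\log T$. We ask whether a retailer should screen. A strictly suboptimal product occupies a slot, and its mean utility is one more unknown, unrelated to all the others. It therefore seems useless for learning. However, its presence changes what a purchase reveals about the other products on display, and this effect can be large.

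**Key insights and qualitative results.** The *price of screening* is the best coefficient of $\log T$ among screening policies, divided by the best coefficient among all consistent policies. Call a potentially optimal product outside the optimal assortment a *contender*, and let $n$ be the number of contenders.

(i) Under the multinomial Logit (MNL) model, the price is at most $n$. It is also bounded in terms of the margins and popularity of the discarded products, and it tends to one, uniformly, as the contenders approach optimality (Theorem 2).

(ii) The first two of these bounds are best possible, and the third is tight within a factor of two. In particular, one strictly suboptimal product can let the retailer test $n$ contenders for the cost of testing one (Theorem 3).

(iii) For log-concave noise, we study a family whose contenders trail the best products by a small utility gap $\varepsilon$. If one tail of the noise is exponential, screening is exactly optimal. Otherwise, one strictly suboptimal product removes the factor $1/\varepsilon$ from the regret altogether (Theorem 4).

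**The remainder of the paper.** Sections 2 and 3 cover earlier work and the model. Section 4 identifies the two regret coefficients, and Section 5 compares them. Sections 6 and 7 discuss consequences and limitations. Proofs are in the appendices.

## 2. Literature Review

**Dynamic assortment planning.** After Rusmevichientong et al. (2010) and Sauré and Zeevi (2013), much of the literature has concentrated on MNL demand. Agrawal et al. (2019) and Chen and Wang (2018) established the worst-case rate $\sqrt{NT}$ up to logarithms. Yang (2021) obtained logarithmic bounds in terms of each product's revenue gap. Yang also measures utilities against products already accepted, and Saha and Gaillard (2024) measure them against an adaptively chosen product. The use of a reference product is therefore not new. Our question is whether to display one that is known to be unfit for the optimal assortment. Baek et al. (2026) study which incumbents should accompany a new product, in a Bayesian model where one purchase reveals its quality.

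**Connection to structured bandits.** Graves and Lai (1997), extending Lai and Robbins (1985), expressed the optimal coefficient of $\log T$ as the value of an optimization problem. Dong and Ma (2023) attain such values in great generality. Theorem 1 follows their methods and serves as a tool. Lattimore and Szepesvári (2017) showed that clearly inferior actions can be essential in linear bandits, where they measure a parameter shared with better actions. Here the restriction is much milder: every assortment of potentially optimal products remains available, however inferior.

**Design of choice experiments.** Street and Burgess (2004) study designs in which all choice sets contain a common alternative. Our upper bounds rest on a rounding argument, one step of which uses the exchange method of optimal design (Fedorov 1972). We know of no earlier bounds on the price of screening.

## 3. Problem Formulation

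**Model primitives and basic assumptions.** Products $i\in\mathcal N=\{1,\dots,N\}$ have known margins $w_i>0$ and unknown mean utilities $\mu_i\in\mathbb R$. An assortment is a set $S\subseteq\mathcal N$ with $|S|\le C$. A customer offered $S$ chooses the $i\in S\cup\{0\}$ that maximizes $U_i=\mu_i+\zeta_i$. Here $0$ denotes no purchase and $\mu_0=0$. The shocks $\zeta_i$ are independent across alternatives and customers. Their common distribution $F$ is known and has a bounded, continuous, positive density $f$.

Let $p(S,\mu)$ be the distribution of the choice, and put
$$r(S,\mu)=\sum_{i\in S}w_ip_i(S,\mu),\qquad r^*(\mu)=\max_S r(S,\mu),\qquad \Delta_S(\mu)=1-\frac{r(S,\mu)}{r^*(\mu)}.$$
As in Sauré and Zeevi, the regret of a non-anticipating policy is $\mathcal R^\pi(T,\mu)=\mathbb E\sum_{t\le T}\Delta_{S_t}(\mu)$. Policies may know $T$. A policy is *consistent* if its regret is $o(T^a)$ for all $a>0$ and all $\mu\in\mathbb R^N$. We evaluate policies at vectors $\mu$ with a unique optimal assortment $S^*$, and we often omit the argument $\mu$.

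**Screening policies.** A product is *potentially optimal* if, for some $\gamma\in\mathbb R^N$ agreeing with $\mu$ on $S^*$, it belongs to every assortment that is optimal under $\gamma$. Let $\overline{\mathcal N}$ be the set of these products. The *strictly suboptimal* products form $\underline{\mathcal N}=\mathcal N\setminus\overline{\mathcal N}$. The contenders form $J=\overline{\mathcal N}\setminus S^*$, and $n=|J|$.

An assortment is *clean* if it is contained in $\overline{\mathcal N}$, and *mixed* otherwise. A policy is *screening* at $\mu$ if it offers mixed assortments to $o(\log T)$ customers in expectation.

## 4. Fundamental Limits on Achievable Performance

### 4.1. Two regret coefficients

Let $\Lambda$ be the set of $\gamma$ that agree with $\mu$ on $S^*$ and under which $S^*$ is not optimal. Put $I_S(\gamma)=\mathrm{KL}(p(S,\mu)\,\|\,p(S,\gamma))$. A *design* assigns a weight $x_S\ge0$ to each $S\ne S^*$. Define
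$$c^*=\inf\Big\{\sum_Sx_S\Delta_S:\ \sum_Sx_SI_S(\gamma)\ge1\ \text{ for all }\gamma\in\Lambda\Big\}.\tag{1}$$
Let $c^\circ$ be the same infimum over designs supported on clean assortments.

**THEOREM 1.** *Both coefficients are finite.*

*(i) Every consistent policy has $\liminf\mathcal R^\pi(T,\mu)/\log T\ge c^*$. If it is screening at $\mu$, the limit inferior is at least $c^\circ$.*

*(ii) There are consistent policies $\pi^*$ and $\pi^\circ$, depending only on $(F,w,C,T)$, whose regrets at every $\mu$ with a unique optimum are $(c^*+o(1))\log T$ and $(c^\circ+o(1))\log T$, respectively. The policy $\pi^\circ$ is screening at every such $\mu$.*

When $n\ge1$ we have $c^*>0$, and the price of screening is $\rho=c^\circ/c^*$.

### 4.2. Policies that attain them

The policies follow the test-then-commit scheme of Dong and Ma (2023). Put $\lambda=\log T$, $\delta=\lambda^{-1/5}$ and $h=\lambda^{-1/20}$. Distances between distributions are taken in the $\ell_1$ norm.

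Consider an estimate $\hat\mu$ with an optimal assortment $\hat S$. A *plan* is a vector of integers $m_S\in\{0\}\cup[\sqrt\lambda,\lambda^2]$. It is *safe* if
$$\sum_Sm_S\sum_{i\in S\cup\{0\}}q_{S,i}\log\frac{p_i(S,\hat\mu)}{p_i(S,\gamma)}\ge\lambda\tag{2}$$
whenever each distribution $q_S$ is within $\delta$ of $p(S,\hat\mu)$ and $r(\hat S,\gamma)\le r^*(\gamma)-h$.

**Algorithm 1: $\pi^*$**

- **Step 1. Initialization.** Offer each product alone $\lceil\sqrt\lambda\rceil$ times. Choose $\hat\mu_i$ to match its purchase frequency, taking $\hat\mu_i=0$ if that frequency is 0 or 1.
- **Step 2. Exploration.** If a safe plan exists, take one that minimizes $\sum_S m_S\Delta_S(\hat\mu)$, and offer each $S$ to $m_S$ customers.
- **Step 3. Exploitation.** If a plan was executed and each tested $S$ produced frequencies within $\delta$ of $p(S,\hat\mu)$, commit to $\hat S$. Otherwise run UCB1 with assortments as arms.

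The policy $\pi^\circ$ differs only in restricting its plans. It may use product $i$ only if, for some $\gamma$ agreeing with $\hat\mu$ on $\hat S$, every assortment without $i$ earns at most $r^*(\gamma)-h$.

## 5. The Price of Screening

### 5.1. The multinomial Logit choice model

For standard Gumbel noise, $p_i(S)=v_i/V_S$, where $v_i=e^{\mu_i}$ and $V_S=\sum_{i\in S\cup\{0\}}v_i$. The strictly suboptimal products are those with $w_k\le r^*$. Assume there is at least one, and that $n\ge1$. Define their total attraction and their smallest relative margin shortfall by
$$u=\sum_{k\in\underline{\mathcal N}}v_k,\qquad \eta=1-\max_{k\in\underline{\mathcal N}}\frac{w_k}{r^*}.$$
For $j\in J$, let $\ell_j$ be the smallest increase in $\mu_j$ that puts $j$ in an optimal assortment. Put $\ell=\max_j\ell_j$ and $\phi(y)=e^y-1-y$.

**THEOREM 2.** *For every such MNL instance,*
$$\rho\le\min\left\{n,\ \frac{1+u}{1+\eta u},\ \frac{\phi(\ell)}{\phi(-\ell)}\right\}.$$

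Thus screening is exactly optimal when there is one contender. It is nearly optimal when all contenders are close, since the last term is $1+2\ell/3+O(\ell^2)$. None of the bounds depends on $C$.

**THEOREM 3.** *The following hold for MNL instances, even with only one strictly suboptimal product.*

*(i) For given $n\ge1$ and $C\ge2$, the supremum of $\rho$ is $n$.*

*(ii) For given $u>0$ and $0<\eta<1$, the supremum is $(1+u)/(1+\eta u)$.*

*(iii) For given $\ell>0$, the supremum is at least $\phi(\ell)/(4\log\cosh(\ell/2))\ge\phi(\ell)/(2\phi(-\ell))$.*

### 5.2. Proof outline and intuition behind Theorems 2 and 3

The retailer must rule out that a contender's utility is higher by $\ell$ than it appears. In a direct test, the evidence grows only linearly in $\ell$, because the contender's hypothetical market share saturates at one.

Now display the contender beside a very popular product whose margin is just below $r^*$. Most customers buy that product, at almost no loss. The contender's hypothetical share no longer saturates, and the evidence per unit of regret grows like $e^\ell$. It remains possible that the popular product is underestimated too. One further test rules this out for all contenders at once, which explains the factor $n$.

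For the upper bounds, take an alternative that is hard to detect with clean assortments. We need a single utility shift for the strictly suboptimal products that keeps it hard for every mixed assortment. A mixed assortment has at most $C-1$ slots left for other products. If no shift worked, convex duality would give an unusually informative fractional assortment of size $C-1$. The one remaining slot turns out to be enough to round it, without loss, to a clean assortment, which is a contradiction.

### 5.3. Log-concave noise and the Probit model

Suppose $f$ is log-concave. Call it *light-tailed* if $\log f(x)/|x|\to-\infty$ both as $x\to\infty$ and as $x\to-\infty$. Otherwise, say that it has an *exponential tail*. The normal density is light-tailed. The Gumbel, logistic and Laplace densities have an exponential tail.

Fix $C\ge2$, $n\ge1$ and $0<\varepsilon\le1/2$. Consider a catalog consisting of:

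- $C$ *leaders*, with margin 1 and mean utility 0;
- $n$ products with margin 1 and mean utility $-\varepsilon$;
- a finite set $D$ of products with arbitrary mean utilities and margins below $C/(C+1)$.

As always, the retailer knows none of the mean utilities.

**THEOREM 4.** *There are constants $\kappa,K,\varepsilon_0>0$, depending only on $F$ and $C$, such that the following hold.*

*(i) For every $D$, the leaders form $S^*$, $\underline{\mathcal N}=D$, and*
$$\kappa n/\varepsilon\le c^\circ\le Kn/\varepsilon,\qquad c^*\ge n/C.$$

*(ii) If $f$ has an exponential tail and $\varepsilon\le\varepsilon_0$, then $c^*=c^\circ$ for every $D$.*

*(iii) If $f$ is light-tailed, then $c^*\le3n/C$ for some $D$ consisting of one product. Moreover, $\inf_Dc^*=(1+o(1))\,n/C$ as $\min\{n,C\}\to\infty$, uniformly in $\varepsilon$.*

For light-tailed noise, the largest price of screening on this family is therefore of exact order $1/\varepsilon$, even with a single contender.

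**Intuition.** Beside a very popular product with margin near $r^*$, nearly all regret comes from the customers who reject that product. With light tails, these customers have extreme shocks, and far in the tail a small difference in means produces a large ratio of probabilities. They almost never select a product that trails by $\varepsilon$. Each of them therefore supplies a constant amount of evidence, whereas an ordinary customer supplies order $\varepsilon^2$.

## 6. Comparison with Benchmark Results

The lower bound of Sauré and Zeevi has, on the family of Section 5.3, the form $\underline K(n/C)\log T$ with an instance-dependent constant $\underline K$. Theorem 4 gives the constant 1 for every log-concave noise and every $D$, and shows that no larger universal constant is valid. Our results contradict none of their theorems. They do show that no screening policy, however it is tuned, stays within a fixed factor of the optimal coefficient.

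The same limitation applies to optimism. Under MNL, if $S$ is optimal for a vector $\gamma$ with $r^*(\gamma)\ge r^*(\mu)$, then all its margins are at least $r^*(\mu)$. When $\eta>0$, such an $S$ is clean. Hence a consistent policy that offers such assortments to all but $o(\log T)$ customers in expectation is screening, and Theorem 3 applies to it.

Finally, the bounds of Agrawal et al. (2019) and Yang (2021) for MNL grow with inverse gaps. On our family, Theorem 4 shows that this growth is unavoidable precisely when the noise has an exponential tail.

## 7. Discussion and Concluding Remarks

**Summary and main insights.** A product whose utility is irrelevant to the final decision can still be the cheapest means of learning about other products. Under MNL, a large gain requires many contenders, at least one of them far from optimal. It also requires discarded products that are popular and that include one with margin close to $r^*$. Under Probit, an unbounded gain is possible with one close contender.

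**Limitations and future research.** All results take $T\to\infty$ with the instance fixed. The favorable designs spread a small loss over many customers, so the largest gains require very long horizons. The examples use the full parameter space of Sauré and Zeevi, in which products may be much more attractive than not purchasing. Theorem 4 concerns a symmetric family, and we do not classify all non-Logit instances. Algorithm 1 establishes attainability and is not designed to be computationally efficient.

## Appendix A: Proof of Main Results

The letters $K$ and $\kappa$ denote positive constants that may change from line to line, and $e_j$ is the $j$th unit vector. Lemmas are proved in Appendix B.

### Proof of Theorem 1

**LEMMA 1.** *Let $t=\max_{i\in S}|\gamma_i-\mu_i|$. Then*
$$\kappa\min\{t,1\}\le\|p(S,\gamma)-p(S,\mu)\|_1\le Kt.$$
*Here $K$ depends only on $F$ and $C$, and $\kappa$ depends also on a bound for $\max_{i\in S}|\mu_i|$.*

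**Step 1: finiteness.** We claim that under every $\gamma\in\Lambda$, some clean assortment beats $S^*$. Otherwise all optimal assortments under $\gamma$ are mixed. Choose an optimal $S$ for which $B=S\cap\underline{\mathcal N}$ is minimal under inclusion, and take $k\in B$.

Send the utilities of $\underline{\mathcal N}\setminus B$ to $-\infty$. The revenue of any assortment without $k$ tends to the revenue under $\gamma$ of an assortment whose strictly suboptimal part is a proper subset of $B$. This limit is below $r(S,\gamma)$. Eventually $k$ belongs to every optimal assortment, a contradiction.

By the claim and continuity, $\max_{j\in J}|\gamma_j-\mu_j|$ is bounded away from zero on $\Lambda$. By Lemma 1, large weights on the singletons $\{j\}$, $j\in J$, form a feasible clean design.

**Step 2: lower bounds.** Let $N_S$ count the offers of $S$, and fix $\gamma\in\Lambda$. By consistency, the event $\{N_{S^*}\ge T/2\}$ has probability $1-o(1)$ under $\mu$ and at most $T^{-1+o(1)}$ under $\gamma$. The chain rule and data processing give
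$$\sum_S\mathbb E[N_S]\,I_S(\gamma)\ge(1-o(1))\log T.$$
Note that $I_{S^*}(\gamma)=0$. If the limit inferior in (i) is finite, take a subsequence attaining it along which $\mathbb E[N_S]/\log T$ converges for every $S\ne S^*$. The limit is feasible in (1), and it is clean if the policy is screening. This proves (i).

**Step 3: consistency.** Let $\gamma$ be the true vector. For large $T$, every suboptimal assortment loses at least $h$. By (2), committing to one requires the likelihood ratio of $\hat\mu$ to $\gamma$ on the exploration data to be at least $T$. That ratio has conditional mean one, so a wrong commitment has probability at most $1/T$.

The first two steps of the algorithm use $O(\lambda^2)$ customers. UCB1 makes $O(\log T)$ suboptimal choices in expectation on any fixed finite bandit with bounded rewards (Auer et al. 2002). Both policies are therefore consistent.

**Step 4: the coefficient.** By Hoeffding's inequality and Lemma 1, the event $\mathcal G=\{\|\hat\mu-\mu\|_\infty\le\lambda^{-2/9}\}$ fails with probability $o(\lambda^{-2})$. On $\mathcal G$, for large $T$, we have $\hat S=S^*$ and $\Delta_S(\hat\mu)=(1+o(1))\Delta_S$. Since $h\to0$ and $\|\hat\mu-\mu\|_\infty=o(h)$, the products allowed by $\pi^\circ$ are exactly $\overline{\mathcal N}$. Also, any executed plan passes the frequency check with probability $1-o(\lambda^{-2})$.

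Fix a feasible design $x$, clean in the case of $\pi^\circ$, and fix $\alpha>0$. We claim that on $\mathcal G$, for large $T$, the plan
$$m_S=\lceil(1+\alpha)x_S\lambda\rceil\quad(S\neq S^*),\qquad m_{S^*}=\lceil\lambda^{6/5}\rceil$$
is safe. Suppose instead that (2) fails along a sequence of horizons. Its inner sum equals $\mathrm{KL}(q_S\|p(S,\gamma))-O(\delta^2)$, so
$$(1+\alpha)\sum_Sx_S\,\mathrm{KL}(q_S\|p(S,\gamma))+\lambda^{1/5}\,\mathrm{KL}(q_{S^*}\|p(S^*,\gamma))\le1+o(1).\tag{3}$$
Pinsker's inequality and Lemma 1 give $|\gamma_i-\mu_i|=O(\lambda^{-1/10})=o(h)$ for $i\in S^*$. Resetting these coordinates to $\mu_i$ therefore produces a vector $\gamma'\in\Lambda$.

When $x_S>0$, (3) keeps the entries of $p(S,\gamma)$ bounded away from zero. Hence $I_S(\gamma')=\mathrm{KL}(q_S\|p(S,\gamma))+o(1)$, and (3) contradicts the feasibility of $x$. This proves the claim.

The selected plan thus costs at most $(1+\alpha+o(1))\lambda\sum_S x_S\Delta_S$. Initialization and all exceptional events contribute $O(\sqrt\lambda)$ expected suboptimal offers, and they account for all mixed offers of $\pi^\circ$. Optimizing over $x$ and $\alpha$ proves (ii). ∎

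### Proof of Theorem 2

**Step 1: reformulation.** Following the standard linearization of MNL revenue (Rusmevichientong et al. 2010), define scores $a_i=v_i(w_i/r^*-1)$. Then
$$g(S):=V_S\Delta_S=1-\sum_{i\in S}a_i.$$
So $S^*$ uniquely maximizes the total score, and its total is one.

If $\gamma$ agrees with $\mu$ on $S^*$, then $r^*(\gamma)\ge r^*$. A product with $w_k\le r^*$ can then be deleted from any optimal assortment without loss. A product with $w_j>r^*$ becomes indispensable when its utility is large enough. Hence $\overline{\mathcal N}=\{i:a_i>0\}$.

As $n\ge1$, we have $|S^*|=C$ and $\ell_j=\log(\min_{i\in S^*}a_i/a_j)$. For $\theta$ vanishing on $S^*$, the vector $\mu+\theta$ lies in $\Lambda$ exactly when some assortment has $\sum_{i\in S}a_ie^{\theta_i}>1$. Equivalently, $\theta_j>\ell_j$ for some $j\in J$.

With $\theta_0=0$, put $L_S(\theta)=V_SI_S(\mu+\theta)$. Direct calculation gives
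$$L_S(\theta)=V_S\log\frac{\sum_iv_ie^{\theta_i}}{V_S}-\sum_iv_i\theta_i=\min_{c\in\mathbb R}\sum_iv_i\phi(\theta_i-c),\tag{4}$$
where the sums run over $S\cup\{0\}$. This function is convex. It does not increase if all $\theta_i$ are clipped to $[0,\ell_j]$, as one sees by also clipping $c$. Define
$$\Theta_j=\{\theta\in[0,\ell_j]^N:\ \theta_j=\ell_j,\ \theta_i=0\text{ for }i\in S^*\},\qquad\Theta=\bigcup_{j\in J}\Theta_j.$$
By clipping and continuity, in the variables $\tau_S=x_S/V_S$, problem (1) becomes
$$\inf\Big\{\sum_S\tau_Sg(S):\ \sum_S\tau_SL_S(\theta)\ge1\ \text{ for all }\theta\in\Theta\Big\}.\tag{5}$$
Fix a feasible $\tau$, and let $G$ be its cost.

**Step 2: the bound in $u$ and $\eta$.** For each $S$, let $A=S\cap\overline{\mathcal N}$ and $u_S=\sum_{k\in S\setminus A}v_k$. Replace $S$ by $A$, with weight $(1+u_S)\tau_S$.

Given $\theta\in\Theta$, obtain $\theta'\in\Theta$ by setting its coordinates in $\underline{\mathcal N}$ to zero. By (4), $L_S(\theta')\le(1+u_S)L_A(\theta)$, so the new design is feasible. Since $0\le g(A)\le1$,
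$$g(S)\ge g(A)+\eta u_S\ge(1+\eta u_S)\,g(A).$$
The new cost is therefore at most $G(1+u)/(1+\eta u)$.

**Step 3: the bound $n$.** The following lemma contains the rounding argument.

**LEMMA 2.** *Let $\beta\ge0$, and let $\theta_i$, $i\in\overline{\mathcal N}\cup\{0\}$, be points of a Euclidean space $E$. Suppose that either (a) $E=\mathbb R$ and $\psi=\phi$, or (b) $\psi=\|\cdot\|^2$. Assume that every clean assortment satisfies*
$$\min_{c\in E}\sum_{i\in S\cup\{0\}}v_i\psi(\theta_i-c)\le\beta g(S).\tag{6}$$
*Then there is a point $\bar c$ in the convex hull of the $\theta_i$ such that, after setting $\theta_k=\bar c$ for all $k\in\underline{\mathcal N}$, every assortment satisfies (6).*

Let $\Sigma$ be the simplex of clean designs of cost one. For $j\in J$, put
$$\beta_j=\max_{\sigma\in\Sigma}\ \min_{\theta\in\Theta_j}\ \sum_S\sigma_SL_S(\theta).$$
The set $\Theta_j$ is compact and convex. By the minimax theorem, some $\theta\in\Theta_j$ satisfies $L_S(\theta)\le\beta_jg(S)$ for every clean $S$. By Lemma 2(a), we may modify $\theta$ within $\Theta_j$ so that this holds for every $S$.

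Feasibility of $\tau$ now gives $1\le\beta_jG$. So a clean design of cost at most $G$ meets all the constraints in $\Theta_j$. Adding these $n$ designs gives $c^\circ\le nG$.

**Step 4: the bound in $\ell$.** Put $Q_S(\theta)=\min_c\sum_{i\in S\cup\{0\}}v_i(\theta_i-c)^2$. For $\theta\in\Theta$, the minimizers here and in (4) lie in $[0,\ell]$. Since $\phi(y)/y^2$ is increasing,
$$\phi(-\ell)\,Q_S(\theta)\le\ell^2L_S(\theta)\le\phi(\ell)\,Q_S(\theta).\tag{7}$$

We have $1/c^\circ=\max_{\sigma\in\Sigma}\min_{\theta\in\Theta}\sum_S\sigma_SL_S(\theta)$. Apply the minimax theorem to $\Sigma$ and the convex hull of the compact set $\{(L_S(\theta))_S:\theta\in\Theta\}$. This yields a finitely supported random $\theta\in\Theta$ with $\mathbb EL_S(\theta)\le g(S)/c^\circ$ for every clean $S$.

View each $\theta_i$ as a point in the space $E$ of random variables on this finite probability space, with $\|X\|^2=\mathbb EX^2$. The left side of (6) in case (b) is then $\mathbb EQ_S(\theta)$. By (7), Lemma 2(b) applies with $\beta=\ell^2/(\phi(-\ell)c^\circ)$. The modified $\theta$ still takes values in $\Theta$, because $\bar c$ is a convex combination of its coordinates and zero. Using (7) again,
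$$1\le\sum_S\tau_S\,\mathbb EL_S(\theta)\le\frac{\phi(\ell)}{\phi(-\ell)}\cdot\frac{G}{c^\circ}.$$
Letting $G\downarrow c^*$ in Steps 2–4 completes the proof. ∎

### Proof of Theorem 3

We specify attractions and scores, and set $w_i=1+a_i/v_i$, so that $r^*=1$. The instances contain:

- $C$ optimal products with attraction $v_*$ and positive scores $a_1\le\dots\le a_C$ summing to one;
- $n$ contenders with attraction $v$ and score $a_1e^{-\ell}$;
- one product $k$ with attraction $u$ and score $-\eta u$.

Put $W=1+(C-1)v_*$.

**Step 1: a lower bound on $c^\circ$.** Adding the constraints of (5) at $\theta=\ell e_j$, $j\in J$, gives
$$c^\circ\ge n\min_S\frac{g(S)}{\sum_{j\in S\cap J}L_S(\ell e_j)},\tag{8}$$
where $S$ ranges over clean assortments that meet $J$. We have $g(S)\ge|S\cap J|\,a_1(1-e^{-\ell})$. Taking $c=\ell$ in (4) gives $L_S(\ell e_j)\le(V_S-v)\ell$. In particular, if $v=v_*$ and $a_1=1/C$, then
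$$c^\circ\ge\frac{n(1-e^{-\ell})}{CW\ell}.\tag{9}$$

**Step 2: a design that uses $k$.** Put $\eta=u^{-2}$ and let $u\to\infty$. Consider $S_0=\{2,\dots,C,k\}$ and $S_j=\{j,k\}$ for $j\in J$. Then $g(S_0)\to a_1$ and $g(S_j)\le1+o(1)$. The minimizer in (4) tends to $\theta_k$. Hence, uniformly over $\theta\in\Theta_j$,
$$L_{S_0}(\theta)=W\phi(-\theta_k)+o(1),\qquad L_{S_j}(\theta)\ge v\phi(\ell-\theta_k)-o(1).$$
Fix $b\in(0,\ell)$. Either $\theta_k\ge\ell-b$ or $\ell-\theta_k\ge b$. Thus the weights $1/(W\phi(b-\ell))$ on $S_0$ and $1/(v\phi(b))$ on each $S_j$ are feasible after multiplication by $1+o(1)$. Therefore
$$\limsup_{u\to\infty}c^*\le\frac{a_1}{W\phi(b-\ell)}+\frac{n}{v\phi(b)}.\tag{10}$$

**Step 3: part (i).** Take $v=v_*=1$, $a_1=1/C$ and $b=\sqrt\ell$. As $\ell\to\infty$, the right side of (10) is $(1+o(1))/(CW\ell)$. Together with (9) and Theorem 2, this proves (i).

**Step 4: part (ii).** Now fix $u$ and $\eta$. Take $v=v_*=C^{-2}$, $a_1=1/C$ and $n=q(C-1)$, for an integer $q\ge1+u$. Split $J$ into $q$ blocks of size $C-1$, and add $k$ to each block. Each resulting assortment has $g(S)\le1+\eta u$.

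The first formula in (4) gives $L_S(\theta)\ge\sum_iv_i(\max_{i'}\theta_{i'}-\theta_i)-K$. Here the indices range over $S\cup\{0\}$, and $K$ does not depend on $\ell$ or $\theta$. For $\theta\in\Theta_j$, the block containing $j$ contributes at least $\ell+u(\ell-\theta_k)-K$. Every other block contributes at least $\theta_k-K$. The total is at least $(1+u)\ell-qK$.

Giving the blocks equal weights and using (9), we obtain
$$\liminf_{\ell\to\infty}\rho\ge\frac{C-1}{CW}\cdot\frac{1+u}{1+\eta u}.$$
Letting $C\to\infty$ proves (ii).

**Step 5: part (iii).** Fix $\ell$, and take $C=2$, $v_*=1$ and $a_1<1/2$. If $S$ contains one contender, the ratio in (8) is at least $a_1(1-e^{-\ell})/(2\ell)$. If it contains two, then $g(S)\ge1-2a_1$, and (4) gives $L_S(\ell e_j)=(2+o(1))v\log\cosh(\ell/2)$ as $v\to\infty$. Hence, uniformly in $n$,
$$c^\circ\ge(1-o(1))\frac{n(1-2a_1)}{4v\log\cosh(\ell/2)}.$$
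Divide by (10). Let $n\to\infty$, then $v\to\infty$, and finally $b\uparrow\ell$ and $a_1\downarrow0$. This gives the stated bound. The inequality $4\log\cosh(\ell/2)\le2\phi(-\ell)$ follows by integrating $\tanh(\ell/2)\le1-e^{-\ell}$. ∎

### Proof of Theorem 4

Constants in this proof depend only on $F$ and $C$. We use the fact that $F$ and $1-F$ are log-concave when $f$ is (Bagnoli and Bergstrom 2005). Write $J$ for the products with mean $-\varepsilon$; Lemma 3 confirms that they are the contenders.

**Step 1: structure of the instance.** The leaders together earn $\bar r=C/(C+1)$. In any assortment, each leader is chosen with probability $p_0$, and each $j\in J$ with probability $p_j<p_0$. It follows that
$$C\Big(1-\frac{r(S)}{\bar r}\Big)=(C-|S\setminus D|)\,p_0+\sum_{j\in S\cap J}(p_0-p_j)+C\sum_{k\in S\cap D}\Big(1-\frac{w_k}{\bar r}\Big)p_k.\tag{11}$$
The right side is positive unless $S$ is the set of leaders. So that set is the unique optimum, and (11) equals $C\Delta_S$.

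**LEMMA 3.** *We have $\underline{\mathcal N}=D$. A vector $\gamma$ vanishing on $S^*$ belongs to $\Lambda$ exactly when $\gamma_j>0$ for some $j\in J$.*

**LEMMA 4.** *For every assortment $S$ and every $j\in S\cap J$, we have $I_S(\mu+\varepsilon e_j)\le p_0(S)-p_j(S)$.*

**Step 2: part (i).** Each $\mu+\varepsilon e_j$ is a limit of points of $\Lambda$, so its constraint holds for every feasible design. Add these $n$ constraints. Lemma 4 and (11) give $n\le C\sum_Sx_S\Delta_S$, and thus $c^*\ge n/C$.

For $\gamma$ vanishing on $S^*$, let $t_S=\max_{j\in S\cap J}|\gamma_j-\mu_j|$, with $t_S=0$ if $S\cap J$ is empty. For clean $S$, Lemma 1, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$I_S(\gamma)\ge\kappa\min\{t_S,1\}^2,\qquad\text{and}\qquad I_S(\gamma)\le Kt_S^2\ \text{ if }t_S\le1.\tag{12}$$
Let $S_j$ be $S^*$ with one leader replaced by $j$. Its revenue loss is
$$\int f(x)F(x)^{C-1}\big(F(x+\varepsilon)-F(x)\big)\,dx,$$
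so $\kappa\varepsilon\le\Delta_{S_j}\le K\varepsilon$. By (12), weights $K/\varepsilon^2$ on the sets $S_j$ are feasible. This gives $c^\circ\le Kn/\varepsilon$.

Conversely, (12) forces a feasible clean design to put weight at least $\kappa/\varepsilon^2$ on the assortments containing any given $j$. Each of them has gap at least $\Delta_{S_j}$ and contains at most $C$ contenders. Hence $c^\circ\ge\kappa n/\varepsilon$.

**Step 3: part (ii).** With an exponential tail, the slope of the concave function $\log f$ is bounded below or bounded above. So, for some $\alpha$, one of the following holds for all $x$ and all $t\ge0$:
$$1-F(x-t)\le e^{\alpha t}(1-F(x)),\qquad\text{or}\qquad F(x+t)\le e^{\alpha t}F(x).$$
For any means $\gamma$ and any $i\in S\cup\{0\}$,
$$p_i=\mathbb E\Big[1-F\big(\max_{l\ne i}U_l-\gamma_i\big)\Big]=\mathbb E\prod_{l\ne i}F(U_i-\gamma_l).$$
In either case, raising the mean of $i$ by $t$ multiplies $p_i$ by at most $e^{C\alpha t}$. By monotonicity and invariance under a common shift, changing all means by at most $t$ changes each $\log p_i$ by at most $2C\alpha t$.

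Let $S$ be mixed, and suppose that $\gamma=\mu$ outside $J$ and $t_S\le1$. Write $p=p(S,\mu)$ and $p'=p(S,\gamma)$. Change the contenders' means one at a time. Each change moves the choice distribution by twice the change in that contender's probability, which is at most $Kt_Sp_j\le Kt_Sp_0$. Since (11) gives $p_0\le C\Delta_S$,
$$I_S(\gamma)\le\sum_i(p_i-p_i')\log\frac{p_i}{p_i'}\le Kt_S^2\Delta_S.\tag{13}$$

Take a feasible design $x$. For each mixed $S$, remove its weight and add $K'x_S\Delta_S$ to the weight of every $S_j$ with $j\in S\cap J$. Call the resulting clean design $x'$. By (12) and (13), a large enough constant $K'$ ensures that $x'$ supplies at least as much information as $x$ whenever $\gamma=\mu$ outside $J$ and $\|\gamma-\mu\|_\infty\le1$. The replacement for $S$ costs at most $CK'K\varepsilon\,x_S\Delta_S$. For small $\varepsilon$, the total cost therefore does not increase.

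The coordinates in $D$ affect neither membership in $\Lambda$ nor the information from clean assortments. So $x'$ meets the constraint of every $\gamma\in\Lambda$ with $\max_{j\in J}|\gamma_j-\mu_j|\le1$. Taking $\gamma=\mu+2\varepsilon e_j$ shows that $x'$ puts weight at least $\kappa/\varepsilon^2$ on assortments containing $j$. By (12), for small $\varepsilon$ this weight also meets every constraint with $|\gamma_j-\mu_j|>1$. Thus $x'$ is feasible, and $c^\circ=c^*$.

**Step 4: part (iii).** Let $D=\{k\}$ and $\mu_k=z\to\infty$. Fix an integer $1\le d\le\min\{n,C-1\}$. Cover $J$ by $\lceil n/d\rceil$ sets of $d$ contenders. Complete each to a test assortment by adding $k$ and $C-1-d$ leaders. All the tests have the same probabilities $p_0$ and $p_j$, and $p_0\to0$.

Comparing the integrals for these two probabilities gives
$$\frac{p_j}{p_0}=\mathbb E\left[\frac{f(U_0+\varepsilon)/F(U_0+\varepsilon)}{f(U_0)/F(U_0)}\ \middle|\ \text{no purchase}\right].$$
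The ratio inside is at most one, because $F$ is log-concave. It tends to zero as $U_0\to\infty$, because the right tail is light. For fixed $x$, the conditional probability of $U_0\le x$ is at most a multiple, independent of $z$, of $F(x-z)/F(x+1-z)$. This tends to zero because the left tail is light. Hence $p_j=o(p_0)$.

Choose $w_k=\bar r(1-p_0^2)$. By (11), each test has $\Delta_S=(d+1+o(1))p_0/C$.

Let $\gamma\in\Lambda$. Choose $j\in J$ with $\gamma_j>0$ and a test $S$ containing it. The leaders in $S$ and the no-purchase option are $m=C-d$ alternatives with mean zero under both $\mu$ and $\gamma$. Consider the event that the choice is $j$ or one of these alternatives. It has probability at least $mp_0$ under $\mu$. Given this event, $j$ has probability $o(1)$ under $\mu$ and at least $1/(m+1)$ under $\gamma$. By the chain rule, uniformly in $\gamma$,
$$I_S(\gamma)\ge(1-o(1))\,mp_0\log(1+1/m).$$
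Equal weights on the tests therefore give
$$\limsup_{z\to\infty}c^*\le\frac{\lceil n/d\rceil\,(d+1)}{C\,m\log(1+1/m)}.$$
For $d=1$, this is at most $2n/(C\log2)<3n/C$. For $d=\lfloor\sqrt{\min\{n,C\}}\rfloor$, it is $(1+o(1))n/C$ as $\min\{n,C\}\to\infty$, which matches part (i). ∎

## Appendix B: Proof of Auxiliary Results

**Proof of Lemma 1.** Use the same shocks under both vectors. The choices can differ only if two utilities are within $2t$ of each other. This has probability at most $Kt$, since $f$ is bounded.

For the lower bound, the shifts $\gamma_i-\mu_i$, $i\in S\cup\{0\}$, span an interval of length at least $t$. So they split into an upper group $A$ and a lower group $B$ separated by at least $t/C$. The probability of choosing from $A$ increases by at least
$$\mathbb P_\mu\Big(-t/C<\max_{A}U_i-\max_{B}U_i<0\Big).$$
This difference of maxima has a density that is bounded below on $[-1,0]$, uniformly over bounded means. ∎

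**Proof of Lemma 2.** For $A\subseteq\overline{\mathcal N}$, write
$$H_A(c)=\sum_{i\in A\cup\{0\}}v_i\psi(\theta_i-c)-\beta g(A)=H_\emptyset(c)+\sum_{i\in A}s_i(c),$$
where $s_i(c)=v_i\psi(\theta_i-c)+\beta a_i\ge0$. The hypothesis says that $\min_cH_A(c)\le0$ whenever $|A|\le C$.

Let $\bar c$ minimize the convex coercive function $H=\max_{|A|=C-1}H_A$. Call $A$ *active* if it attains this maximum at $\bar c$. The active sets consist of the $C-1$ largest values $s_i(\bar c)$, with ties broken in any way.

Some convex combination of the gradients $\nabla H_A(\bar c)$ of active sets vanishes. Let $x$ be the same combination of their indicator vectors, and put $x_0=1$. Then
$$\sum_ix_iv_i\nabla\psi(\theta_i-\bar c)=0.\tag{14}$$
In both cases, this places $\bar c$ in the convex hull of the $\theta_i$.

It suffices to prove $H(\bar c)\le0$. Indeed, for mixed $S$, the set $A=S\cap\overline{\mathcal N}$ has at most $C-1$ elements, so $H_A(\bar c)\le H(\bar c)$. Also $g(S)\ge g(A)$, and the products in $S\setminus A$ contribute zero at $c=\bar c$. This gives (6).

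*Case (a).* Some active set has $H_A'(\bar c)\le0$, and some has $H_A'(\bar c)\ge0$. Any two active sets are connected by single exchanges through active sets. So there are active sets $A$ and $A'$, equal or differing by one exchange, with $H_A'(\bar c)\le0\le H_{A'}'(\bar c)$.

By convexity, $H_A(c)\ge H(\bar c)$ for $c\le\bar c$, and $H_{A'}(c)\ge H(\bar c)$ for $c\ge\bar c$. The union $B=A\cup A'$ has at most $C$ elements, and $H_B\ge\max\{H_A,H_{A'}\}$. Therefore $H(\bar c)\le\min_cH_B(c)\le0$.

*Case (b).* Put $z_i=v_i(\theta_i-\bar c)$. Let $A_1$ be the set of products with $x_i=1$, and $R$ the set with $0<x_i<1$. If $R$ is empty, then $\bar c$ minimizes $H_{A_1}$ by (14), and we are done.

Otherwise, all $i\in R$ have the same value $s=s_i(\bar c)$, so $\|z_i\|^2\le sv_i$ on $R$. The number $m=\sum_{i\in R}x_i=C-1-|A_1|$ is an integer smaller than $|R|$. Also, $H(\bar c)=H_{A_1}(\bar c)+ms$.

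Among the sets $A\subseteq R$ of size $m+1$, choose one that minimizes
$$\|e\|^2-\sum_{i\in A}\|z_i\|^2,\qquad\text{where }e=\sum_{i\in A}z_i-\sum_{i\in R}x_iz_i.$$
We claim that the minimum is nonpositive. Put
$$y=\sum_{i\in A}(1-x_i)z_i,\qquad y'=\sum_{j\in R\setminus A}x_jz_j,\qquad t=\sum_{j\in R\setminus A}x_j.$$
Then $e=y-y'$ and $\sum_{i\in A}(1-x_i)=1+t$. If $t=0$, then $e$ is a convex combination of the $z_i$, $i\in A$, and the claim follows.

If $t>0$, exchanging $i\in A$ with $j\in R\setminus A$ cannot lower the objective. Thus
$$\langle e,z_j-z_i\rangle-\langle z_i,z_j\rangle+\|z_i\|^2\ge0.$$
Multiplying by $(1-x_i)x_j$ and summing over $i$ and $j$ gives
$$-t\|e\|^2-\|y'\|^2+t\sum_{i\in A}(1-x_i)\|z_i\|^2\ge0,$$
which proves the claim.

Let $B=A_1\cup A$, a clean assortment of size $C$. By (14), $\sum_{i\in B\cup\{0\}}z_i=e$. By the claim, $\|e\|^2\le sV_B$. Completing the square,
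$$0\ge\min_cH_B(c)=H_B(\bar c)-\frac{\|e\|^2}{V_B}\ge\big(H(\bar c)+s\big)-s=H(\bar c).\qquad∎$$

**Proof of Lemma 3.** Adding a product of margin 1, or raising its mean, cannot reduce revenue, since no margin exceeds 1.

Fix $\gamma$ vanishing on $S^*$ and an assortment $S$ that meets $D$. Replace every $j\in S\cap J$ with $\gamma_j<0$ by an unused leader. Then, ignoring capacity, add leaders until the products of margin 1 form a set $A$ of size $C-1$. Revenue has not decreased, and $\gamma_i\ge0$ on $A$.

Put $G(t)=\prod_{i\in A}F(F^{-1}(t)-\gamma_i)$. Condition on $F(\max_{k\in S\cap D}U_k)=s$. A product in $D$ is then chosen with probability $sG(s)$. It is chosen by a customer who would buy nothing from $A$ with probability $\int_0^sG$. So the revenue that $S\cap D$ adds to $A$ is at most the left side of
$$\int_0^sG(t)\,dt-\frac{sG(s)}{C+1}\ \le\ \int_0^1(1-t)G(t)\,dt.\tag{15}$$
The right side is the revenue that one further leader adds to $A$.

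To prove (15), note that log-concavity of $F$ makes $G(t)/t^{C-1}$ nondecreasing. By linearity, it suffices to consider $G(t)=t^{C-1}\mathbf 1\{t\ge b\}$ with $b\in[0,1]$. If $s<b$, the left side is zero. If $s\ge b$, then (15) reads
$$\frac{s^C}{C(C+1)}-\frac{b^C}{C}\le\frac1{C(C+1)}-\frac{b^C}{C}+\frac{b^{C+1}}{C+1},$$
which holds.

Hence some optimal assortment under $\gamma$ avoids $D$. Among assortments that avoid $D$, the best are those consisting of the $C$ highest means. Both assertions follow. ∎

**Proof of Lemma 4.** Reveal every utility except $U_j$, which can only increase the divergence. Let $t$ be the value of $F$ at the largest revealed utility. Product $j$ is not chosen with probability $t$ under $\mu+\varepsilon e_j$, and with probability
$$G(t)=F(F^{-1}(t)+\varepsilon)=t+(1-t)\beta(t)$$
under $\mu$. The function $\beta$ so defined takes values in $[0,1]$, and it is nondecreasing because $1-F$ is log-concave. By convexity, the divergence between these Bernoulli laws is at most $-\beta(t)\log t$.

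Condition on $y=F(\max_{i\in S\setminus\{j\}}U_i)$, with $y=0$ if $S=\{j\}$. Then $t=\max\{y,F(U_0)\}$, where $F(U_0)$ is uniform. The conditional probabilities of no purchase and of choosing $j$ are $\int_y^1G$ and $y(1-G(y))+\int_y^1(1-G)$. Taking their difference, it suffices to show
$$-y\beta(y)\log y-\int_y^1\beta(t)\log t\,dt\ \le\ y(1-y)\beta(y)+2\int_y^1(1-t)\beta(t)\,dt.$$
By linearity we may take $\beta(t)=\mathbf 1\{t\ge b\}$. If $b\le y$, both sides equal $1-y$. If $b>y$, the inequality is $1-b+b\log b\le(1-b)^2$, which follows from $\log b\le b-1$. ∎
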